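\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathscr D}
\newcommand{\K}{\mathbb K}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{Exact Regulation of Uncertain Periodic Systems by Elementary Adaptive Controllers: A Minimum-Phase Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies exact output regulation of uncertain single-input single-output linear periodic systems with trigonometric-polynomial coefficients, a uniform relative degree, and a bounded exosystem.
The controllers are finite-dimensional and \emph{elementary}: once adaptation has stopped, they are given by analytic closed-form expressions in their states and in a fixed countable set of analytic time functions.
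We construct one such controller that globally regulates every minimum-phase system, given only the period and upper bounds on the order and the harmonic degree.
Its dimension is polynomial in these bounds.
No rank condition, parameter bound, or persistent excitation is needed.
Conversely, if the plant has a zero in the open right half-plane and the exosystem does not decay, then no periodic elementary controller, of any order, regulates all small perturbations of the constant and first-harmonic coefficients.
The reason is that the bounded solution of the unstable zero dynamics is transcendental over the available time functions.
Thus, for hyperbolic zero dynamics and a nondecaying exosystem, minimum phase is necessary and sufficient for robust regulation by these controllers, in contrast to the time-invariant case.
\end{abstract}

\section{Introduction}
Output regulation asks for a feedback that keeps the closed loop bounded and removes the effect of an exosystem from a regulated error.
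For linear time-invariant (LTI) systems, a finite-dimensional robust regulator exists under stabilizability, detectability, and nonresonance, whether or not the zeros are stable~\cite{davison,francis}.
For periodic systems, the nominal problem was solved in~\cite{zs06}, and uncertain minimum-phase systems were treated under immersion assumptions in~\cite{zs09}.
Infinite-dimensional robust regulators were constructed in~\cite{paunonen}.

Zha and Zhang showed that finite-dimensional linear internal models can fail under affine uncertainty in a time-varying plant~\cite{zz1}.
They then recovered exact regulation by adaptation, using nonmonic differential relations for the ideal input~\cite{zz2}.
Their construction from the system data requires a minimum-phase plant, a known parameterization over a known compact set, and a constant-rank condition.
This leaves open how far such adaptive designs can go.
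For periodic systems, we show that the prior model and the rank condition can be replaced by bounds on the order and harmonic degree, whereas unstable zeros defeat every design of this kind.

Two earlier lines of work are closest.
The first is adaptive control of plants whose input--output or canonical-form coefficients vary with a known structure~\cite{tsakalis,zfi}.
We derive such a structure from an arbitrary state-space model and then use standard certainty-equivalence and switching ideas~\cite{mmg}.
The second line consists of impossibility results.
In~\cite{grizzle}, minimum phase is necessary for analytic compensators that track an \emph{open set} of references.
In~\cite{bin}, finite-dimensional regulators fail under \emph{unstructured} perturbations.
Both concern infinite-dimensional families, and the obstruction in~\cite{zz1} concerns linear internal models.
Our obstruction applies to nonlinear adaptive controllers and needs only one exosystem trajectory and one real parameter.

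The paper makes three contributions.
\begin{enumerate}
\item All systems of bounded order whose coefficients lie in a given finite-dimensional space of analytic quasi-periodic functions satisfy input--output relations from one finite-dimensional space.
This yields one regulator for all minimum-phase members with bounded exosystem.
For trigonometric polynomials its order is polynomial (Theorems~\ref{thm:relation} and~\ref{thm:universal}).
\item Suppose an unstable zero is forced by a signal that is not an exponential polynomial.
For all but countably many values of the zero, every steady state of an elementary controller has unbounded solutions starting arbitrarily close to it.
This holds even if the controller constants are tuned to the true plant (Theorem~\ref{thm:obstruction}).
\item For trigonometric-polynomial systems with hyperbolic zero dynamics and a nondecaying exosystem, a robust periodic elementary regulator exists if and only if the plant is minimum phase (Theorem~\ref{thm:dichotomy}).
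\end{enumerate}
All results assume one input, one output, and a uniform relative degree.

\section{Preliminaries}
\subsection{Problem Formulation}
Consider
\begin{equation}\label{eq:plant}
\dot w=S(t)w,\qquad \dot x=A(t)x+B(t)u+P(t)w,\qquad e=C(t)x+Q(t)w,
\end{equation}
with $x\in\mathbb R^n$, $w\in\mathbb R^q$, and scalar $u$ and $e$.
Only $e$ is measured.
The coefficients are real analytic on $\mathbb R$, and they and each of their derivatives are bounded.
Write $\D=d/dt$, $(a)_+=\max\{a,0\}$, and
\[
C_0=C,\quad C_{j+1}=\dot C_j+C_jA,\qquad B_0=B,\quad B_{j+1}=AB_j-\dot B_j.
\]

\begin{assumption}[Standing conditions]\label{ass}
\leavevmode
\begin{enumerate}[(i)]
\item For some $r\in\{1,\dots,n\}$, $C_jB\equiv0$ for $j<r-1$, and $b=C_{r-1}B$ is bounded away from zero.
\item Every exosystem solution is bounded on $[0,\infty)$.
\end{enumerate}
\end{assumption}

Differentiation gives $C_iB_j=0$ for $i+j<r-1$ and $C_iB_j=b$ for $i+j=r-1$.
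Let the rows of $Z(t)$ be an orthonormal basis of the annihilator of $B_0,\dots,B_{r-1}$, with $\dot Z$ bounded.
The variables $z=Zx$ and $E=\col(e,\dots,e^{(r-1)})$ give the Byrnes--Isidori form (see~\cite{ilchmann})
\begin{equation}\label{eq:bi}
\dot z=A_zz+\beta e+P_zw,\qquad e^{(r)}=\alpha_1E+\alpha_2z+\alpha_3w+bu.
\end{equation}
Its coefficients are bounded, and $|x|\le M(|E|+|z|+|w|)$ for a constant $M$.
The plant is \emph{minimum phase} if $\dot z=A_zz$ is uniformly exponentially stable.

\begin{definition}[Dictionary]
Fix $\omega\in\mathbb R^k$ with rationally independent entries.
A \emph{dictionary} is a finite-dimensional space $\mathcal F$ of functions $t\mapsto g(\omega t)$, with $g$ real analytic on the torus $\mathbb T^k$.
System~\eqref{eq:plant} is \emph{over $\mathcal F$} if all entries of its six matrices belong to $\mathcal F$.
The dictionary of $2\pi$-periodic trigonometric polynomials of degree at most $h$ is denoted by $\mathcal T_h$.
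\end{definition}

\subsection{Zeros and Their Forcing}
Call $\lambda\in\mathbb C$ a \emph{zero} if there are a bounded analytic complex row $p\not\equiv0$ and an analytic scalar $\eta$ with
\begin{equation}\label{eq:zero}
\dot p+pA=\lambda p+\eta C,\qquad pB=0.
\end{equation}
For every input, $\chi=px$ then satisfies
\begin{equation}\label{eq:chi}
\dot\chi=\lambda\chi+\eta e+f_z,\qquad f_z=(pP-\eta Q)w.
\end{equation}
We call $f_z$ the \emph{forcing} of the zero by the trajectory $w$.

Without the boundedness requirement, the solutions of~\eqref{eq:zero} for $\lambda=0$ are the rows $\varpi Z$ with $\dot\varpi=-\varpi A_z$.
Equivalently, they solve $\dot p=p(B_rC/b-A)$ and annihilate $B_0,\dots,B_{r-1}$.
For a periodic plant, the period shift acts on this solution space, and its eigenvectors are $e^{-\lambda t}p(t)$ with $p$ periodic.
These $\lambda$ are zeros, and they are the Floquet exponents of the zero dynamics.
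Their real parts vary continuously with the coefficients when $r$ is fixed.
The plant is minimum phase exactly when all these real parts are negative.
Its zero dynamics are \emph{hyperbolic} when none vanishes.

\subsection{Elementary Adaptive Controllers}
Consider controllers
\begin{equation}\label{eq:controller}
\dot\zeta=f(t,\zeta,\theta,e),\qquad u=g(t,\zeta,\theta,e),\qquad \dot\theta=\Gamma(t,\zeta,\theta,e),
\end{equation}
with $\zeta\in\mathbb R^N$ and $\theta$ in a closed subset of a Euclidean space.
The update may be driven by $e$ and by a vector tuning error $\varepsilon(t,\zeta,\theta,e)$.

\begin{definition}[Elementary controller]\label{def:elementary}
Controller~\eqref{eq:controller} is \emph{elementary} if the following hold.
\begin{enumerate}[(i)]
\item The maps $f,g,\varepsilon$ are continuous.
At points where $e=0$ and $\varepsilon=0$, the map $\Gamma$ is continuous and equals a function $\Gamma_0(t,\theta)$.
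\item There is a countable set $\mathcal W$ of real-analytic functions on $\mathbb R$ with this property.
For each $\theta$ such that $\Gamma_0(t,\theta)=0$ for all $t\ge0$, the maps $f,g,\varepsilon$ at $e=0$ are finite formulas in $\zeta$, members of $\mathcal W$, and real constants.
The formulas use the four arithmetic operations and $\exp,\log,\sin,\cos,\arctan$.
Denominators are nonzero and arguments of $\log$ are positive for all $t\ge0$ and all $\zeta$.
\end{enumerate}
The formulas and their constants may depend on $\theta$ in any way.
\end{definition}

The controller \emph{regulates}~\eqref{eq:plant} if solutions exist from all initial states, and every solution extends to $[0,\infty)$, is bounded, and satisfies $e\to0$, $\varepsilon\to0$, and $\Gamma\to0$.
A \emph{steady state} is a bounded closed-loop solution on $[0,\infty)$ with $e\equiv0$, $\varepsilon\equiv0$, and $\theta$ constant.

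\begin{remark}
A controller given entirely by such formulas is elementary with no $\theta$ and $\varepsilon=0$.
Regulation then means only boundedness and $e\to0$.
This includes linear controllers with analytic coefficients, polynomial controllers, and networks with $\tanh$ or Gaussian units.
The variable $\theta$ admits nonsmooth updates.
For instance, the relative-degree-one controller of~\cite{zz2}, with its projection and dead zone, is elementary with $\varepsilon=0$ and $\Gamma_0=0$ whenever its time channels are analytic.
\end{remark}

\section{Regulation of Minimum-Phase Systems Without a Model}
Section~\ref{sec:relation} finds one space of differential relations that serves all systems over a dictionary.
Section~\ref{sec:design} turns it into a regulator.

\subsection{Existence and Size of Input--Output Relations}\label{sec:relation}
Write~\eqref{eq:plant} as $\dot X=\mathsf AX+\mathsf Bu$, $e=\ell_0X$, with $X=\col(x,w)$.
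Set $\ell_{j+1}=\dot\ell_j+\ell_j\mathsf A$ and $J_m=\col(\ell_0,\dots,\ell_{m-1})$.
By induction,
\[
e^{(j)}=\ell_jX+\sum_{i<j}\D^{j-1-i}(C_iBu)
\]
in the sense of distributions.
Hence every row identity $\sum_{j\le m}g_j\ell_j=0$ gives
\begin{equation}\label{eq:row-to-io}
\sum_{j\le m}g_j\D^je=\sum_{i<j\le m}g_j\D^{j-1-i}(C_iBu).
\end{equation}
For $m\ge r$, the highest-order term on the right is $g_mb\,\D^{m-r}u$.

Let $r_o\le n+q$ be the least integer for which $\ell_0,\dots,\ell_{r_o}$ are linearly dependent at every time.
Let $c\not\equiv0$ be a maximal minor of $J_{r_o}$.
Cramer's rule gives
\begin{equation}\label{eq:cramer}
\sum_{j\le r_o}c_j\ell_j=0,\qquad c_{r_o}=c,
\end{equation}
where $\pm c_j$ is a minor of $J_{r_o+1}$ omitting the row $\ell_j$.
The next lemma is a Wronskian multiplicity estimate of a classical type~\cite{bertrand}.

\begin{lemma}\label{lem:rank}
The space $\mathcal V$ of outputs with $u=0$ has dimension $r_o$.
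If $c$ vanishes to order at most $m_0$ at $t_*$, then $\operatorname{rank}J_m(t_*)=r_o$ for all $m\ge r_o+m_0$.
For entire coefficients, $t_*$ may be complex.
\end{lemma}
\begin{proof}
Identity~\eqref{eq:cramer} and analyticity give $\dim\mathcal V\le r_o$, and $c\not\equiv0$ gives equality.
Let $\mathsf W$ be the Wronski matrix of a basis of $\mathcal V$, and let $\Phi$ be a fundamental matrix of $\mathsf A$.
Then $J_{r_o}=\mathsf W\mathsf C\Phi^{-1}$ for a constant matrix $\mathsf C$.
Thus $c$ is an analytic multiple of $\det\mathsf W$.
If a nonzero member of $\mathcal V$ vanishes to order $l$ at $t_*$, then $\det\mathsf W$ vanishes to order at least $l-r_o+1$.
Hence $l<r_o+m_0\le m$.
The first $m$ Taylor coefficients at $t_*$ therefore determine a member of $\mathcal V$, which is the rank assertion.
\end{proof}

\begin{theorem}[Universal relation]\label{thm:relation}
For each dictionary $\mathcal F$ and integer $\nu\ge1$, there are an integer $m\ge\nu$ and a dictionary $\mathcal G$ with the following property.
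Every system over $\mathcal F$ with $n+q\le\nu$ that satisfies Assumption~\ref{ass}(i) obeys a relation
\begin{equation}\label{eq:relation}
\sum_{j=0}^m(\D+1)^{m-j}(a_je)=\sum_{j=r}^m(\D+1)^{m-j}(b_ju)
\end{equation}
for all continuous inputs and all initial states, with $a_j,b_j\in\mathcal G$, $\inf a_0>0$, and $b_r=a_0b$.
For $\mathcal F=\mathcal T_h$, one can take $a_0=1$ and
\begin{equation}\label{eq:sizes}
m=\nu+h\nu(\nu+1),\qquad \mathcal G=\mathcal T_D,\qquad D=h(\nu+1)(\nu+2)/2.
\end{equation}
\end{theorem}
\begin{proof}
The minors $c$ of all the systems considered lie in one finite-dimensional space $\mathcal G_0$ of analytic functions on $\mathbb T^k$.
Consider the compact sets of pairs $(g,\vartheta)$, with $g$ in the unit sphere of $\mathcal G_0$ and $\vartheta\in\mathbb T^k$, such that $g(\vartheta+\omega t)$ vanishes to order greater than $l$ at $t=0$.
They decrease with $l$.
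Their intersection is empty, by analyticity and density of orbits.
So the set is empty for some $l=m_0$.
Put $m=\nu+m_0$.

Lemma~\ref{lem:rank}, applied along each orbit, shows that $J_m$ and $J_{m+1}$ have rank $r_o$ on all of $\mathbb T^k$.
The Gram construction of~\cite[Lemma~4.1]{zz2} then gives an identity $\delta_J\ell_m=\sum_{j<m}\beta_j\ell_j$.
Here $\delta_J$ is the product of the nonzero eigenvalues of $J_m^TJ_m$, and $\delta_J,\beta_j$ are polynomials of degree $2r_o$ in the entries of $J_{m+1}$.
By compactness, $\inf\delta_J>0$.
Apply~\eqref{eq:row-to-io} and move the coefficients inside the derivatives by Leibniz's rule.
This gives~\eqref{eq:relation} with $a_0=\delta_J$.
All its coefficients are polynomials of bounded degree in boundedly many derivatives of members of $\mathcal F$, so they lie in one dictionary $\mathcal G$.

Now let $\mathcal F=\mathcal T_h$ and take $m,D$ from~\eqref{eq:sizes}.
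We remove the zeros of $c$ without raising the degree, following the desingularization idea of~\cite{chen}.
We have $\deg\ell_j\le(j+1)h$, so $\deg c_j\le D-(j+1)h$, and $\deg C_iB\le(i+2)h$.
Thus~\eqref{eq:cramer} and~\eqref{eq:row-to-io} give $\mathcal A_0e=\mathcal B_0u$, where both operators have coefficients in $\mathcal T_D$.
Since $\deg c\le h\nu(\nu+1)/2$, each complex zero $t_*$ of $c$ has order at most $h\nu(\nu+1)$.

By Lemma~\ref{lem:rank}, near $t_*$ some monic operator of order $m$ with holomorphic coefficients annihilates $\mathcal V$.
Divide it on the right by $\mathcal A_0$.
The remainder has order below $r_o$ and annihilates $\mathcal V$, so it vanishes.
The operator is therefore $\mathcal R_*\mathcal A_0$, where $\mathcal R_*$ has meromorphic coefficients and leading coefficient $1/c$.

By partial fractions in $e^{it}$, choose one operator $\mathcal R$ of order $m-r_o$ with leading coefficient $1/c$ as follows.
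Its coefficients are rational in $e^{it}$, are bounded as $\operatorname{Im}t\to\pm\infty$, and have poles only at zeros of $c$.
At each such zero, $\mathcal R-\mathcal R_*$ is holomorphic.
Then $\mathcal R\mathcal A_0$ is monic, annihilates $\mathcal V$, and has entire coefficients.
Formula~\eqref{eq:row-to-io} gives it an input operator with entire coefficients.
This operator equals $\mathcal R\mathcal B_0$, since both send every smooth $u$ to $\mathcal R\mathcal A_0e$ away from the zeros of $c$.
The coefficients of $\mathcal R\mathcal A_0$ and $\mathcal R\mathcal B_0$ are thus entire, periodic, and $O(e^{D|\operatorname{Im}t|})$.
Hence they are trigonometric polynomials of degree at most $D$.
Take real parts and apply Leibniz's rule.
\end{proof}

For $h=0$,~\eqref{eq:sizes} is the Cayley--Hamilton bound.
In general, the rank $r_o$ may change from one system to another, while $m$ and $\mathcal G$ do not.

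\subsection{Controller Design and Exact Regulation}\label{sec:design}
Let the column $\psi(t)$ list a basis of $\mathcal G$.
Introduce the stable filters
\begin{equation}\label{eq:filters}
\dot y_j=-y_j+y_{j-1},\quad \dot v_j=-v_j+v_{j-1}\quad(1\le j\le m),\qquad y_0=\psi e,\quad v_0=\psi u.
\end{equation}
With $\zeta=\col(y_1,\dots,y_m,v_1,\dots,v_m)$, write them as $\dot\zeta=F\zeta+G_e(t)e+G_u(t)u$.

A \emph{hypothesis} $\iota=(\varrho,\sigma)\in\{1,\dots,\nu\}\times\{-1,1\}$ is a guess of $r$ and of the sign of $b$.
It has its own estimate $\theta_\iota=\col(\theta^d,\theta^y_1,\dots,\theta^y_m,\theta^v_\varrho,\dots,\theta^v_m)$.
Define
\[
\hat d=\psi^T\theta^d,\qquad \hat b=\psi^T\theta^v_\varrho,\qquad
H_0\zeta=\sum_{j=1}^m y_j^T\theta^y_j+\sum_{j=\varrho}^m v_j^T\theta^v_j.
\]
The prediction error $\varepsilon_\iota=\hat de-H_0\zeta$ has the form $\varphi_\iota^T\theta_\iota$, with a measured regressor $\varphi_\iota$.
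The loss
\begin{equation}\label{eq:loss}
\Lambda_\iota=\frac12\Bigl[\frac{\varepsilon_\iota^2}{1+|\varphi_\iota|^2}+(1-\hat d)_+^2+(1-\sigma\hat b)_+^2\Bigr]
\end{equation}
is convex in $\theta_\iota$.
Because the leading coefficient is also estimated, the true relation can be rescaled so that both penalties vanish.
This is why no parameter bounds are needed.

Define rows and a candidate input by
\begin{equation}\label{eq:rows}
H_{j+1}=\partial_tH_j+H_j\bigl(F+I+G_eH_0/\hat d\bigr),\qquad u_\iota=-H_\varrho\zeta/\hat b,
\end{equation}
where $\partial_t$ holds $\theta_\iota$ fixed.
In the resulting expression for $u_\iota$, replace $1/\hat d$ by $1/\max\{\hat d,\frac12\}$ and $1/\hat b$ by $\sigma/\max\{\sigma\hat b,\frac12\}$.
Choose nonnegative periodic Lipschitz functions $\kappa_\iota$ on $\mathbb R$ that sum to one, each equal to one on some interval of unit length.
The controller consists of~\eqref{eq:filters} and
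\begin{equation}\label{eq:universal}
\begin{gathered}
u=\sum_\iota\kappa_\iota(s)u_\iota,\qquad
\dot\theta_\iota=-\kappa_\iota(s)\nabla_{\theta_\iota}\Lambda_\iota,\\
\dot s=1-\max_\iota\kappa_\iota(s)+\sum_\iota\kappa_\iota(s)\bigl[\Lambda_\iota+(|\theta_\iota|-s)_+\bigr].
\end{gathered}
\end{equation}
In Definition~\ref{def:elementary}, $\theta$ collects $s$ and all $\theta_\iota$, and $\varepsilon$ collects all $\kappa_\iota\varepsilon_\iota$.

\begin{theorem}[Universal regulation]\label{thm:universal}
Controller~\eqref{eq:filters}--\eqref{eq:universal} is elementary and depends only on $\mathcal F$ and $\nu$.
It regulates every minimum-phase system over $\mathcal F$ with $n+q\le\nu$ that satisfies Assumption~\ref{ass}.
For $\mathcal F=\mathcal T_h$ with $h\ge1$, it is $2\pi$-periodic and has $O(\nu^5h^2)$ states.
\end{theorem}
\begin{proof}
The true hypothesis accumulates finite loss, so $s$ converges.
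The selected hypothesis may be false, but its loss is also integrable.
This makes $e$ small relative to the state, and minimum phase then bounds the state.
Appendix~\ref{app:universal} gives the details.
\end{proof}

\begin{remark}
Suppose the coefficients are finitely separable in the sense of~\cite{zz2}, with analytic quasi-periodic time channels.
These channels and the constants span a dictionary.
Theorem~\ref{thm:universal} then gives exact regulation without the rank condition of~\cite[Theorem~5.1]{zz2}.
It also needs neither a compact parameter set nor knowledge of $r$ or of the sign of $b$.
Unlike that theorem, it does not cover general aperiodic channels.
No convergence rate or noise bound is claimed.
\end{remark}

Some polynomial growth of the order is unavoidable.

\begin{proposition}
Let $h\ge1$ and let $q$ be even.
Suppose a $2\pi$-periodic locally Lipschitz controller gives bounded solutions and $e\to0$ for every minimum-phase system over $\mathcal T_h$ with dimensions $n,q$ that satisfies Assumption~\ref{ass}.
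Then it has at least $nqh$ states.
\end{proposition}
\begin{proof}
Let $w$ consist of the real and imaginary parts of $w_j=\exp\bigl(ijt/(q+1)+i\sin ht\bigr)$, $1\le j\le q/2$.
Let the plant be a chain of $n$ integrators with $e=x_1$, and let the rows $P_a$ of $P$ range over $\mathcal T_h$.
The error-zeroing input is $-\sum_a\D^{n-a}(P_aw)$.
For $0\le a<n$ and $1\le l\le h$, the function $\D^a(e^{ilt}w_j)$ is $w_j$ times a trigonometric polynomial with highest harmonic $l+ah$.
The $w_j$ and their conjugates have distinct multipliers under the shift by $2\pi$.
So the error-zeroing inputs contain a real linear space of dimension $nqh$.

Shift a closed-loop solution by multiples of $2\pi(q+1)$ and pass to a limit.
This shows that each of these inputs is an output of the controller with $e=0$.
Such an output, restricted to $[0,1]$, is a locally Lipschitz function of the initial controller state.
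Locally Lipschitz maps do not increase Hausdorff dimension.
\end{proof}

\section{Necessity of the Minimum-Phase Condition}
When $e=0$ and $\operatorname{Re}\lambda>0$, equation~\eqref{eq:chi} has at most one bounded solution, and a regulator must keep the plant on it.
We show that no elementary identity can separate this solution from its unbounded neighbors.

\subsection{The Obstruction From an Unstable Zero}
A \emph{time field} is a field $\K$ of quotients of real-analytic functions on $\mathbb R$ that contains $\mathbb R$, is countably generated over $\mathbb R$, and is closed under $\D$.
Every countable set of real-analytic functions lies in a time field.
Write $\K_c=\K(i)$.
An \emph{exponential polynomial} is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

\begin{lemma}[Transcendence]\label{lem:transcendence}
Let $\K$ be a time field, and let $f_z\in\K_c$ be analytic and not an exponential polynomial.
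There is a countable set $\mathcal E(\K,f_z)\subset\mathbb C$ such that, for $\lambda$ outside it, every solution of
\begin{equation}\label{eq:scalar}
\dot\chi=\lambda\chi+f_z
\end{equation}
has the property that $\chi$ and $e^{\lambda t}$ are algebraically independent over $\K_c$.
\end{lemma}
\begin{proof}
Derivations commute with traces in characteristic zero.
So if~\eqref{eq:scalar} has a solution in a finite extension of a differential field containing $\lambda$ and $f_z$, its normalized trace is a solution in that field.

\emph{Step 1: only countably many $\lambda$ admit a solution in $\K_c$.}
Suppose otherwise.
The field $\K_c$ is the fraction field of an algebra of countable dimension.
Hence, for infinitely many $\lambda$, there is a solution $g_1/g_2$ with $g_1,g_2$ in one finite-dimensional complex space and with one fixed coordinate of $g_2$ equal to one.
The identity
\[
\dot g_1g_2-g_1\dot g_2=\lambda g_1g_2+f_zg_2^2
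\]
is a finite system of polynomial equations in $\lambda$ and the coordinates of $g_1,g_2$.
The ideal of this system contains no nonzero polynomial in $\lambda$ alone.
By the Nullstellensatz, the system is solvable with $\lambda$ an indeterminate $\mathsf s$ and the coordinates in a finite extension $\Omega$ of $\mathbb C(\mathsf s)$.

The ring $\K_c\otimes_{\mathbb C}\Omega$ is a domain, because $\mathbb C$ is algebraically closed.
Extend $\D$ to its fraction field by treating $\Omega$ as constants.
Taking the trace of $g_1/g_2$ gives $\chi\in\K_c(\mathsf s)$ with $\dot\chi=\mathsf s\chi+f_z$.
Comparison of coefficients at $\mathsf s=\infty$ forces
\[
\chi=-\sum_{j\ge0}f_z^{(j)}\mathsf s^{-j-1}.
\]
If $\sum_{l\le L}q_l\mathsf s^l$ is a denominator of $\chi$, then $\sum_{l\le L}q_lf_z^{(j+l)}=0$ for all $j\ge0$.
Thus the Wronskian of the analytic functions $f_z,\dots,f_z^{(L)}$ vanishes.
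They are linearly dependent over $\mathbb C$, contrary to the hypothesis.

\emph{Step 2: only countably many $e^{\lambda t}$ are algebraic over $\K_c$.}
Exponentials with rationally independent exponents are algebraically independent over $\mathbb C$.
An uncountable set of exponents has an uncountable rationally independent subset, whereas $\K_c$ has countable transcendence degree.

\emph{Step 3.}
Exclude the two countable sets.
If $\chi$ were algebraic over $\K_c(e^{\lambda t})$, that field would contain a solution of~\eqref{eq:scalar}.
Expand it as a formal Laurent series $\sum_j\chi_je^{j\lambda t}$ with $\chi_j\in\K_c$.
Then $\dot\chi_0=\lambda\chi_0+f_z$, which was excluded in Step~1.
\end{proof}

\begin{theorem}[Obstruction]\label{thm:obstruction}
Fix an exosystem trajectory $w$.
Suppose the plant has a zero $\lambda$ with $\operatorname{Re}\lambda>0$ whose forcing $f_z$ is not an exponential polynomial.
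Consider an elementary controller.
Let $\K$ be a time field containing $\mathcal W$, the entries of $A,B,C,P,Q,w$, and the real and imaginary parts of $p$ and $\eta$.
If $\lambda\notin\mathcal E(\K,f_z)$, then arbitrarily close to the initial state of any steady state there starts a closed-loop solution that has $e\equiv0$ and is unbounded on its maximal interval.
\end{theorem}
\begin{proof}
Consider the nearby solutions that satisfy all algebraic relations over $\K$ satisfied by the steady state.
They have zero error.
Lemma~\ref{lem:transcendence} implies that neither these relations nor the elementary functions in the controller determine $\chi$.
A change of $\chi$ grows like $e^{\lambda t}$.
Appendix~\ref{app:obstruction} gives the details.
\end{proof}

\begin{remark}\label{rm:local}
The set $\mathcal E$ does not depend on the order, formulas, or constants of the controller, so these may be chosen with full knowledge of the plant.
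The argument also applies to local designs.
If the formulas hold only in a tube of fixed radius around the steady state, as with inactive saturations, the same proof shows that the steady state is Lyapunov unstable.
\end{remark}

\subsection{A Necessary and Sufficient Condition}
An \emph{admissible perturbation} of a system over $\mathcal T_h$ is a system over $\mathcal T_h$ with the same dimensions, exosystem, and relative degree.
Its size is the largest change in a Fourier coefficient.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $h\ge1$.
Consider a system over $\mathcal T_h$ that satisfies Assumption~\ref{ass}, has hyperbolic zero dynamics, and has an exosystem solution not tending to zero.
The following are equivalent.
\begin{enumerate}[(a)]
\item The plant is minimum phase.
\item Some elementary controller, periodic with period a multiple of $2\pi$, regulates all sufficiently small admissible perturbations.
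\end{enumerate}
The implication (b)$\Rightarrow$(a) uses only perturbations of the constant and first-harmonic coefficients, and it excludes zeros with positive real part even without hyperbolicity.
\end{theorem}
\begin{proof}
Minimum phase persists under small admissible perturbations, so Theorem~\ref{thm:universal} gives (a)$\Rightarrow$(b).

Assume (b), and suppose that $\lambda$ is a zero with $\operatorname{Re}\lambda>0$.
The exosystem has a Floquet multiplier on the unit circle.
Hence there are a solution $w\not\equiv0$ and multiples $t_j\to\infty$ of the controller period with $w(t_j)\to w(0)$.
If $f_z\equiv0$, choose entries $p_a,w_l\not\equiv0$ and add a small constant to the $(a,l)$ entry of $P$.
By analyticity, the new forcing is nonzero.
Now replace $A$ by
\[
A+(\mu+\delta\cos t)I
\]
with small real $\mu,\delta$.
The relative degree is unchanged.
Equation~\eqref{eq:zero} holds with $\lambda+\mu$, $e^{-\delta\sin t}p$, and $e^{-\delta\sin t}\eta$, and the forcing becomes $e^{-\delta\sin t}f_z$.

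Take $\delta=0$ if $f_z$ is not an exponential polynomial, and $\delta\ne0$ otherwise.
In the second case, $e^{-\delta\sin t}$ is an entire function of infinite order, so it is not a quotient of exponential polynomials.
In both cases the new forcing is not an exponential polynomial.
Neither the forcing nor the required time field depends on $\mu$.
We may therefore choose $\mu$ arbitrarily small with $\lambda+\mu\notin\mathcal E$.

Take any closed-loop solution of this perturbed system and shift it by $t_j$.
By boundedness and $\Gamma\to0$, a subsequence converges locally uniformly.
By periodicity and Definition~\ref{def:elementary}(i), the limit is a steady state for the same $w$.
Theorem~\ref{thm:obstruction} gives an unbounded solution, contradicting (b).
\end{proof}

\begin{remark}
The theorem does not exclude infinite-dimensional controllers such as those in~\cite{paunonen}.
Nor does it exclude sampling, switching that persists in steady state, nonanalytic time functions, or nonelementary functions of time and the estimates.
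Robust regulation near such a non-minimum-phase plant needs some ingredient outside the class in (b).
\end{remark}

\section{Illustrative Examples}
\subsection{The Pendulum System}
The pendulum example of~\cite[Section~6.1]{zz2}, with its unknown parameter renamed $\mu$, is
\[
\begin{gathered}
\dot x_1=\mu x_1-(a_p+\mu^2)x_2+u,\qquad \dot x_2=x_1-\mu x_2,\\
\dot w_1=w_2,\qquad \dot w_2=-(a_p+2d_p\cos2t)w_1,\qquad e=x_1-w_1-w_2.
\end{gathered}
\]
That paper takes $a_p,d_p$ as known and $\mu\in[0.75,1.25]$.
Theorem~\ref{thm:universal} gives one controller for all $\mu>0$ and all $(a_p,d_p)$ for which the exosystem is bounded.

The row $p=(0,1)$ gives the zero $-\mu$ with forcing $f_z=w_1+\dot w_1$.
Let $d_p\ne0$ and $w\not\equiv0$.
If $f_z$ were an exponential polynomial, so would be $w_1$.
Its terms of highest frequency, multiplied by $e^{2it}$, could not cancel in the Mathieu equation.
Theorem~\ref{thm:obstruction} therefore applies.
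For any given elementary controller, only countably many $\mu<0$ can have a stable steady state.
For $d_p=0$ and $a_p>0$, in contrast, a linear robust regulator exists near every $\mu<0$~\cite{davison}.

\subsection{A Time-Invariant Bilinear System}
Consider
\[
\dot x_1=x_2+u,\qquad \dot x_2=(\mu+w_1)x_2+x_1+w_2,\qquad e=x_1,
\]
driven by the harmonic oscillation $w=\delta(\cos t,\sin t)$ with a fixed $\delta\ne0$.
The row $p=(0,e^{-\delta\sin t})$ gives the zero $\mu$ with forcing $\delta e^{-\delta\sin t}\sin t$, which is not an exponential polynomial.
For $\mu>0$, the linearization at $w=0$ is controllable, observable, and nonresonant.
Nevertheless, by Remark~\ref{rm:local}, no elementary controller has a stable steady state for all $\mu$ in an interval of positive values, however small $\delta$ is.

\section{Conclusion}
This paper has determined when elementary adaptive control achieves robust exact regulation of trigonometric-polynomial periodic systems with hyperbolic zero dynamics.
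Minimum-phase systems are handled by one controller of polynomial order that knows only the period and two integer bounds.
Under persistent exogenous forcing, one unstable zero rules out every periodic elementary controller.
Zeros on the imaginary axis, multivariable plants, and the optimal controller order remain open.

\appendix
\section{Proofs of the Main Results}
\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}
\begin{proof}
When $\varepsilon=0$, the updates in~\eqref{eq:universal} depend only on $(t,\theta)$.
If they vanish for all $t\ge0$, then $\kappa_\iota(s)=1$ for some $\iota$, and this hypothesis has $\hat d\ge1$ and $\sigma\hat b\ge1$.
The controller is then rational in $\zeta$, $\psi$, and derivatives of $\psi$, so it is elementary.
It has at most $[2m+2\nu(2m+1)]\dim\mathcal G+1$ states, which gives the stated order.

Below, $M$ denotes constants that may depend on the trajectory but not on time.
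The closed loop is locally Lipschitz, and
\begin{equation}\label{eq:gradient}
|\nabla\Lambda_\iota|^2\le M\Lambda_\iota,\qquad \Lambda_\iota\le M(1+|\theta_\iota|)^2.
\end{equation}
So the estimates and $s$ are bounded on bounded intervals.
The equations for $(x,\zeta)$ are linear once these are given.
Hence solutions are global.

\emph{Step 1: the selection converges.}
Let $\iota^\star=(r,\operatorname{sign}b)$.
Multiply~\eqref{eq:relation} by a positive constant so that $a_0\ge1$ and $|b_r|\ge1$.
Let $\theta^\star$ consist of the coordinates of $a_0,-a_1,\dots,-a_m,b_r,\dots,b_m$ in the basis $\psi$.
By~\eqref{eq:filters}, $\tau=\varphi_{\iota^\star}^T\theta^\star$ satisfies $(\D+1)^m\tau=0$, so $\tau\in L^2$.
The loss at $\theta^\star$ is at most $\tau^2/2$.
Convexity gives
\[
\frac{d}{dt}\,\frac12|\theta_{\iota^\star}-\theta^\star|^2\le-\kappa_{\iota^\star}\Lambda_{\iota^\star}+\frac{\tau^2}{2}.
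\]
Thus $\theta_{\iota^\star}$ is bounded and $\kappa_{\iota^\star}\Lambda_{\iota^\star}\in L^1$.

The variable $s$ is nondecreasing.
Once $s>\sup|\theta_{\iota^\star}|$, each crossing of a unit interval on which $\kappa_{\iota^\star}=1$ adds one to $\int\kappa_{\iota^\star}\Lambda_{\iota^\star}$.
So $s$ has a finite limit $s_\infty$, and each nonnegative term in $\dot s$ is integrable.
It follows that $\kappa_\iota(s_\infty)=1$ for one hypothesis $\iota=(\varrho,\sigma)$, which we now fix, and that
\[
1-\kappa_\iota,\quad \Lambda_\iota,\quad (|\theta_\iota|-s_\infty)_+\ \in L^1.
\]
By~\eqref{eq:gradient}, $\dot\theta_\iota\in L^2$, so $\theta_\iota$ is uniformly continuous.
Barbalat's lemma gives $(|\theta_\iota|-s_\infty)_+\to0$, so $\theta_\iota$ is bounded.
The other weights are integrable, and Gronwall's inequality bounds the other estimates.
Hence $\dot s$ and all update rates are bounded.
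Barbalat's lemma also shows that both penalties in $\Lambda_\iota$ tend to zero.
Thus $\hat d\ge\frac12$ and $\sigma\hat b\ge\frac12$ after some time $t_1$, and from then on~\eqref{eq:rows} holds without modification.

\emph{Step 2: the error is small relative to the state.}
Put
\[
R=1+|x|+|\zeta|,\qquad \gamma=(\Lambda_\iota+1-\kappa_\iota)^{1/2}\in L^2.
\]
Then $|\varepsilon_\iota|$, $|\dot\theta_\iota||\zeta|$, and $|u-u_\iota|$ are at most $M\gamma R$.
By induction in~\eqref{eq:rows}, for $j<\varrho$ the block of $H_j$ multiplying $v_l$ is zero if $l<\varrho-j$ and is $(\theta^v_\varrho)^T$ if $l=\varrho-j$.
Hence $H_jG_u=0$ for $j<\varrho-1$, and $H_{\varrho-1}G_u=\hat b$.

Set $\xi_j=H_j\zeta$ for $0\le j<\varrho$, and set $\xi_\varrho=0$.
Substituting $e=(\xi_0+\varepsilon_\iota)/\hat d$ in the filter equation gives, for $t\ge t_1$,
\begin{equation}\label{eq:chain}
|\dot\xi_j+\xi_j-\xi_{j+1}|\le M\gamma R\quad(0\le j<\varrho),\qquad |e|\le M(|\xi_0|+\gamma R).
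\end{equation}
For $j=\varrho-1$ we used $H_\varrho\zeta+\hat bu=\hat b(u-u_\iota)$.

Define $\|g\|_t^2=\int_{t_1}^te^{-\epsilon_0(t-t')}|g(t')|^2dt'$.
For small $\epsilon_0>0$, the chain~\eqref{eq:chain}, the filters, and the zero dynamics have finite gain in this norm, uniformly in $t$.
In particular,
\begin{equation}\label{eq:small}
\|e\|_t\le M+M\|\gamma R\|_t.
\end{equation}

\emph{Step 3: the error bounds the state.}
Equation~\eqref{eq:bi} bounds $z$, then $u$ and $x$, in terms of $e$ and its derivatives.
The filters then bound $\zeta$.
Therefore
\[
\|R\|_t\le M+M\sum_{j\le r}\|e^{(j)}\|_t.
\]
The input is $\zeta$ multiplied by a row that is bounded and Lipschitz in time along the trajectory.
So $|\dot R|$, $|\dot u|$, and $|e^{(r+1)}|$ are at most $MR$ almost everywhere.
For every $\epsilon_1>0$ and $t\ge t_1+1$,
\[
\sum_{j\le r}\|e^{(j)}\|_t\le\epsilon_1\|e^{(r+1)}\|_t+M_{\epsilon_1}\|e\|_t.
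\]
This is the Sobolev interpolation inequality, summed over intervals of length between one and two, on which the weight varies by a bounded factor.
Taking $\epsilon_1$ small gives $\|R\|_t\le M+M\|e\|_t$.
This estimate does not require $\varrho=r$.

Since $|\dot R|\le MR$, we also have $R(t)\le M\|R\|_t$ for $t\ge t_1+1$.
With~\eqref{eq:small}, this gives
\[
R(t)^2\le M+M\int_{t_1}^t\gamma^2R^2\,dt'.
\]
Gronwall's inequality bounds $R$.
Then~\eqref{eq:chain} gives $e\in L^2$.
The functions $e^2$, $\Lambda_\iota$, and $\dot s$ are integrable and uniformly continuous, so they tend to zero.
The other weights also tend to zero.
Hence $\varepsilon\to0$ and $\Gamma\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obstruction}}\label{app:obstruction}
\begin{proof}
Fix a steady state $(x^\star,\zeta^\star,\theta)$.
Then $\Gamma_0(t,\theta)=0$ for $t\ge0$, and $(x^\star,\zeta^\star)$ solves the analytic system
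\begin{equation}\label{eq:frozen}
\dot\zeta=f(t,\zeta,\theta,0),\qquad \dot x=Ax+Bg(t,\zeta,\theta,0)+Pw.
\end{equation}
Regard $e=Cx+Qw$ and $\varepsilon(t,\zeta,\theta,0)$ as outputs of~\eqref{eq:frozen}.
Any solution on which both vanish is a closed-loop solution with the same constant $\theta$.

\emph{Step 1: reduction to a rational system.}
Work near the steady state over a short interval of positive times.
There, sines and cosines are rational functions of tangents of small arguments.
Introduce a new coordinate $Y_j$ for the value of each $\exp$, $\log$, $\tan$, or $\arctan$ in the formulas, in the order of evaluation.
Its argument $U_j$ is a rational function over $\K$ of the earlier coordinates.
Its definition reads $\Psi_j=0$, where $\Psi_j$ is one of
\[
\log Y_j-U_j,\qquad Y_j-\log U_j,\qquad \arctan Y_j-U_j,\qquad Y_j-\arctan U_j.
\]
Let $Y$ collect $x$, $\zeta$, and the new coordinates.
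All first partial derivatives of $\Psi_j$ are rational over $\K$, and $\partial\Psi_j/\partial Y_j\ne0$.
The equations $\dot\Psi_j=0$ therefore extend~\eqref{eq:frozen} to a system $\dot Y=\mathsf F(t,Y)$ that is rational over $\K$.
Each $\Psi_j$ is a first integral, and solutions with all $\Psi_j=0$ project to solutions of~\eqref{eq:frozen}.
The outputs $e,\varepsilon$ are also rational.
None of the denominators vanishes identically along the extended steady state $Y^\star(t)$.

\emph{Step 2: an invariant zero-error manifold.}
Let $\mathfrak p\subset\K[Y]$ be the prime ideal of polynomials vanishing along $Y^\star$.
Choose a subset $y$ of the coordinates whose values along $Y^\star$ form a transcendence basis of $\K(Y^\star)$ over $\K$.
For each other coordinate $Y_a$, its minimal polynomial gives $\Pi_a\in\K[y,Y_a]\cap\mathfrak p$ with $\partial\Pi_a/\partial Y_a\notin\mathfrak p$.
Choose a time at which their coefficients are analytic and these derivatives are nonzero along $Y^\star$.
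Near that point, the equations $\Pi_a=0$ define a connected analytic graph $\mathcal M$ over $(t,y)$ that contains the trajectory.

Let $\mathfrak q\subset\K[Y]$ be the prime ideal of polynomials vanishing on $\mathcal M$.
It contains every $\Pi_a$ and is contained in $\mathfrak p$.
So the finitely generated domains $\K[Y]/\mathfrak q$ and $\K[Y]/\mathfrak p$ have the same transcendence degree, which forces $\mathfrak q=\mathfrak p$.
Thus every rational identity along $Y^\star$ holds on $\mathcal M$.
In particular, $e=0$ and $\varepsilon=0$ on $\mathcal M$.
The derivative of each $\Pi_a$ along the flow also vanishes on $\mathcal M$, so $\mathcal M$ is locally invariant.

Let $\mathbb L$ be the field of meromorphic functions on $\mathcal M$ generated by $\K_c$ and $Y$.
Restriction to the trajectory is an isomorphism from $\mathbb L$ onto $\K_c(Y^\star)$.
It takes differentiation along the flow to $\D$.

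\emph{Step 3: the first integrals do not determine $\chi$.}
This step uses closed invariant forms in the manner of Ax~\cite{ax} and Rosenlicht~\cite{rosenlicht}.
Let $\mathrm d$ denote the differential on $\mathcal M$ with respect to $y$, at fixed $t$.
By implicit differentiation, $\mathrm d\chi$ and all $\mathrm d\Psi_j$ have coefficients in $\mathbb L$.
By the Jacobian criterion, elements of $\mathbb L$ with linearly dependent differentials are algebraically dependent over $\K_c$.

Relabel so that $\mathrm d\Psi_1,\dots,\mathrm d\Psi_l$ is a maximal independent subset, possibly empty.
Suppose that
\begin{equation}\label{eq:span}
\mathrm d\chi=\sum_{j\le l}g_j\,\mathrm d\Psi_j,\qquad g_j\in\mathbb L.
\end{equation}
On $\mathcal M$, equation~\eqref{eq:chi} reads $\dot\chi=\lambda\chi+f_z$.
So the flow between time slices preserves $e^{-\lambda t}\mathrm d\chi$, as well as each $\mathrm d\Psi_j$.
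The coefficients in~\eqref{eq:span} are unique, so $\dot g_j=\lambda g_j$.
Along the trajectory, therefore, $g_j=k_je^{\lambda t}$ with constants $k_j$.

If all $k_j$ vanish, then $\mathrm d\chi=0$, and $\chi^\star=px^\star$ is algebraic over $\K_c$.
Otherwise $\mathbb L$ contains an element $\mathsf E$ that restricts to $e^{\lambda t}$, and
\[
\mathrm d\chi=\mathsf E\,\mathrm d\Bigl(\sum_jk_j\Psi_j\Bigr).
\]
Applying $\mathrm d$ gives $\mathrm d\mathsf E\wedge\mathrm d\chi=0$.
Hence $\chi^\star$ and $e^{\lambda t}$ are algebraically dependent over $\K_c$.
Both cases contradict Lemma~\ref{lem:transcendence}, so~\eqref{eq:span} is impossible.

\emph{Step 4: unbounded solutions.}
By Step~3, for $\chi'=\operatorname{Re}\chi$ or $\chi'=\operatorname{Im}\chi$, the real forms $\mathrm d\chi',\mathrm d\Psi_1,\dots,\mathrm d\Psi_l$ have a nonzero maximal minor.
This minor lies in $\mathbb L$, so it is nonzero at some point $(t',Y^\star(t'))$ of the trajectory.
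Near this point, every other $\mathrm d\Psi_j$ is a pointwise combination of $\mathrm d\Psi_1,\dots,\mathrm d\Psi_l$.
The implicit function theorem gives a curve through $Y^\star(t')$ in the slice $t=t'$ of $\mathcal M$ along which every $\Psi_j$ remains zero and $\chi'$ has nonzero derivative.

Each other point of this curve near $Y^\star(t')$ gives a solution of~\eqref{eq:frozen} with $\chi(t')\ne\chi^\star(t')$ and with $e=0$, $\varepsilon=0$ near $t'$.
By analyticity, both outputs vanish on its whole interval of existence, so it is a closed-loop solution.
As the point approaches $Y^\star(t')$, the solution extends back to $t=0$ and its initial state approaches that of the steady state.
By~\eqref{eq:chi},
\[
p(t)\bigl(x(t)-x^\star(t)\bigr)=\bigl(\chi(t')-\chi^\star(t')\bigr)e^{\lambda(t-t')}.
\]
Since $p$ and $x^\star$ are bounded and $\operatorname{Re}\lambda>0$, the solution either escapes in finite time or is unbounded on $[0,\infty)$.
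\end{proof}

\end{document}
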